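\documentclass[11pt,a4paper]{article}
\usepackage[left=3cm,right=3cm,top=3.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HNC}{\mathbb{H_{NC}}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\QBF}{\mathrm{QBF}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\same}{\mathit{same}}
\newcommand{\diff}{\mathit{diff}}
\newcommand{\last}{\mathit{last}}
\newcommand{\none}{\mathit{none}}

\begin{document}

\title{The Horn Degree of Non-Clausal Formulas\\ and their Polynomiality under Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Imaz proved that satisfiability is polynomial for Horn non-clausal (Horn-NC) formulas, and asked what happens under quantifiers. We strengthen his theorem along two axes, the class of formulas and the quantifier prefix, and determine the trade-off between them.

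First, we define the \emph{Horn degree} $d$ of a non-clausal formula. The Horn-NC formulas are those of degree 1.

Secondly, we give polynomial algorithms for: (i) $d=1$ and arbitrary prefixes; (ii) $d\le 2$ and any fixed number of quantifier blocks; (iii) any fixed $d$ and $\forall\exists$ prefixes; and (iv) satisfiability, when $d$ is polynomial in the formula size.

Thirdly, we prove that these four bounds are exact for classes closed under adding Horn clauses and under replacing literal occurrences by literals of the same sign. In such a class, degree 2 makes evaluation PSPACE-complete, and degree 3 makes $\exists\forall\exists$ prefixes NP-hard. Unbounded degree makes $\forall\exists$ prefixes intractable, if the class is recursively enumerable and $\mathrm{FPT}\ne\mathrm{W}[1]$. Superpolynomial degree makes satisfiability intractable, under a non-uniform exponential time hypothesis.

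Finally, each fixed degree is linearly recognizable, and our $O(n^{d+1})$ bound for (iii) has the optimal exponent under the Strong Exponential Time Hypothesis.

\medskip
\noindent{\bf Field:} \emph{Automated Reasoning, Quantified Boolean Formulas.}
\end{abstract}

\section{Introduction}

Non-clausal (NC) formulas nest conjunctions and disjunctions freely. Horn formulas are the standard example of a tractable clausal class. Imaz \cite{Imaz} combined the two in the class $\HNC$ of \emph{Horn-NC formulas}, where each disjunction has at most one disjunct containing positive literals. His main theorem says that satisfiability is polynomial on $\HNC$. He proposed looking for larger classes, and left open the complexity of quantified Boolean formulas (QBFs) with a Horn-NC matrix.

We treat both questions together: for a given kind of prefix, how far can $\HNC$ be enlarged?

Firstly, we attach to each formula $\varphi$ a number $d(\varphi)$, its \emph{Horn degree}. It counts the ways of choosing among non-negative disjuncts, and it equals 1 exactly on $\HNC$.

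Secondly, we prove the four tractability results in the first three columns below, where $n$ is the size of the formula. Each of them contains the theorem of \cite{Imaz}.

\begin{center}
\small
\begin{tabular}{l|l|l|l}
Prefix & Degree & Time & Beyond that degree\\ \hline
arbitrary & $d=1$ & $O(n^2)$ & PSPACE-complete\\
$r$ universal blocks, $r$ fixed & $d\le2$ & $O(n^{2r+1})$ & NP-hard for $\exists\forall\exists$\\
$\forall\exists$ & $d$ fixed & $O(n^{d+1})$ & intractable$^{(a)}$\\
$\exists$ & $d\le n^{O(1)}$ & $O(dn)$ & intractable$^{(b)}$
\end{tabular}

\smallskip
{\footnotesize $(a)$ For recursively enumerable classes, if $\mathrm{FPT}\ne\mathrm{W}[1]$. \ $(b)$ Under non-uniform ETH.}
\end{center}

Thirdly, we prove the last column for \emph{every Horn extension}. By this we mean a class closed under adding Horn clauses and under replacing literal occurrences by literals of the same sign. Among these classes, and under the corresponding complexity assumptions, the degree alone decides tractability.

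Fourthly, we show that each fixed degree is linearly recognizable. We also give conditional lower bounds on the exponents in the second and third rows.

The core of the paper is the behaviour of degrees 2 and 3. A disjunction of two Horn formulas can be rewritten as another such disjunction after any quantifier block, at polynomial cost per block. The accumulated cost cannot be avoided unless $\mathrm{P}=\mathrm{PSPACE}$, because degree 2 is PSPACE-complete when the number of blocks is unbounded. With three Horn disjuncts, a single universal block already expresses an NP-hard constraint. These facts also apply to clausal QBFs (Corollary \ref{cor:clausal}). The other three algorithms are short consequences of known tools, which we credit where they are used.

As an illustration, take
\[
\varphi=\{\wedge\ \ (\vee\ \overline A\ B)\ \ (\vee\ \ \overline C\ \ \{\wedge\ A\ (\vee\ \overline D\ E)\}\ \ \{\wedge\ D\ \overline B\}\,)\,\}.
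\]
It has degree 2 and is not equivalent to any Horn formula. Consider the formulas obtained from $\varphi$ by changing variables and adding Horn clauses. For these:
\begin{itemize}
\item satisfiability takes linear time;
\item evaluation is polynomial for each fixed number of quantifier blocks;
\item evaluation is PSPACE-complete when that number is unrestricted.
\end{itemize}

Section \ref{sec:back} fixes the notation. Section \ref{sec:degree} defines the degree and states the main theorems, which Section \ref{sec:tract} proves. Section \ref{sec:add} gives further properties. Sections \ref{sec:rel} and \ref{sec:fut} discuss related and future work, and Section \ref{sec:con} concludes.

\section{Background, Notation and Terminology}\label{sec:back}

\begin{definition}
\emph{Formulas} are built from positive literals $A,B,\ldots$ and negative literals $\overline A,\overline B,\ldots$ by conjunctions $\{\wedge\ \varphi_1\ldots\varphi_k\}$ and disjunctions $(\vee\ \varphi_1\ldots\varphi_k)$. A formula is \emph{positive} (\emph{negative}) if all its literals are positive (negative), and \emph{non-negative} if it contains a positive literal. It is \emph{Horn-NC} if each of its disjunctions has at most one non-negative disjunct.
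\end{definition}

The prefix notation is that of \cite{Imaz}. We use infix notation in longer constructions. A formula containing $\neg$ is identified with its negation normal form, which is computed in linear time. In proofs, connectives are taken to be binary.

Formulas are trees unless we say that they are directed acyclic graphs (DAGs). The size $|\varphi|$ is the number of nodes and arcs. If $\pi$ is positive and $f$ is Horn-NC, then $\pi\to f$ denotes $(\vee\ \neg\pi\ f)$, which is again Horn-NC. An implication whose antecedent is an empty conjunction stands for its consequent.

\begin{definition}
A Horn clause is \emph{definite} if it has a positive literal. An \emph{$\exists$-Horn formula} has the form $g(x)=\exists a\,H(x,a)$, where $H$ is a conjunction of Horn clauses and $x,a$ are tuples of variables. The variables in $a$ are \emph{hidden}.
\end{definition}

Assignments are ordered componentwise, and $\one$ is the all-ones assignment. We use three standard facts. The models of an $\exists$-Horn formula are closed under componentwise conjunction. A set of definite clauses has a least model above any given assignment. A negative clause that holds at an assignment holds at every smaller one.

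\begin{definition}
For a class $\K$, $\QBF(\K)$ is the problem of evaluating a closed prenex formula whose matrix is in $\K$. $\QBF_q(\K)$ is its restriction to $q$ alternating, possibly empty, blocks of which the last is existential. Thus $\QBF_1$ is satisfiability and $\QBF_2$ has prefix $\forall\exists$. Algorithms are required to be correct on matrices in $\K$. We put $\mathsf C_q=\Sigma^p_q$ for odd $q$ and $\mathsf C_q=\Pi^p_q$ for even $q$.
\end{definition}

We view a QBF as the usual game between the players $\exists$ and $\forall$. Quantified variables that do not occur in the matrix are ignored.

\medskip
\noindent{\bf Complexity.} We use the following published results.
\begin{itemize}
\item Satisfiability of clausal Horn formulas takes linear time \cite{DG}.
\item A QBF with $u$ universal variables and a clausal Horn matrix of size $n$ can be evaluated in time $O((u+1)n)$ \cite{KKF}.
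\item For unrestricted clausal matrices, $\QBF$ is PSPACE-complete and $\QBF_q$ is $\mathsf C_q$-complete \cite{Sto,Wra}.
\item \textsc{Multicoloured Clique} is W[1]-complete in the parameter $k$ \cite{FHRV}. It asks whether a graph with nonempty colour classes $V_1,\ldots,V_k$ has a clique meeting every class.
\end{itemize}
Two hypotheses appear in lower bounds. \emph{SETH} \cite{IP} says that for each $\delta>0$ there is $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$. By \emph{non-uniform ETH} we mean that, for some $\delta>0$ and all sufficiently large $N$, Boolean circuits for 3-SAT on $N$ variables have size at least $2^{\delta N}$.

\section{The Horn Degree and the Horn Extensions}\label{sec:degree}

\subsection{The Formulas of Degree at most $k$: $\mathbb H_k$}

\begin{definition}\label{def:degree}
The \emph{Horn degree} is defined by three rules.
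\begin{itemize}
\item[(1)] A literal has degree 1.
\item[(2)] The degree of a conjunction is the product of the degrees of its conjuncts.
\item[(3)] The degree of a disjunction is the sum of the degrees of its non-negative disjuncts, or 1 if there are none.
\end{itemize}
$\mathbb H_k$ is the class of formulas $\varphi$ with $d(\varphi)\le k$.
\end{definition}

By induction, negative formulas have degree 1, and no sub-formula has larger degree than the whole formula. It follows that $\mathbb H_1=\HNC$. Regrouping a conjunction or a disjunction does not change the degree.

\begin{example}
A clause with $k\ge1$ positive literals has degree $k$. A conjunction of $k$ positive binary clauses has degree $2^k$. The formula of the introduction has degree 2. The assignments with true variables $\{A,B,C\}$ and $\{C,D\}$ are models of it, while $\{C\}$ is not. So it has no Horn equivalent. \qed
\end{example}

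\subsection{Relating $\mathbb H_k$ to the Horn Class}

The lemmas of this subsection and the next are proved in Subsection \ref{sec:proofs}. The first is the translation of Plaisted and Greenbaum \cite{PG}, with a suitable sign for each new variable.

\begin{lemma}\label{lem:pg}
A Horn-NC tree or DAG can be turned in linear time into an equivalent $\exists$-Horn formula whose clauses have at most three literals.
\end{lemma}

\begin{lemma}\label{lem:split}
A formula of size $n$ and degree $d$ is equivalent to a disjunction of $d$ $\exists$-Horn formulas. They can be computed in time $O(dn)$ for a tree and $O(d^2n)$ for a DAG.
\end{lemma}

\subsection{The Horn Extensions}

\begin{definition}
A nonempty class $\K$ of formulas is a \emph{Horn extension} if it is closed under:
\begin{itemize}
\item[(1)] replacing one occurrence of a literal by any literal of the same sign;
\item[(2)] passing from $\varphi$ to $\{\wedge\ \varphi\ C\}$, where $C$ is a Horn clause.
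\end{itemize}
We write $d(\K)=\sup\{d(\varphi):\varphi\in\K\}$.
\end{definition}

Every $\mathbb H_k$ is a Horn extension. Condition (2) is a real restriction. For instance, the 2-CNF formulas do not satisfy it, and they are tractable although their degree is unbounded.

The next two lemmas show that a single member of a Horn extension lets the class use the whole of that member's degree.

\begin{lemma}\label{lem:skel}
Let $\K$ be a Horn extension, and let $\varphi\in\K$ with $d(\varphi)\ge2$. One can compute in polynomial time a positive formula $\varphi^+$ on new variables such that:
\begin{itemize}
\item[(a)] each variable occurs once in $\varphi^+$, and $\varphi^+$ has exactly $d(\varphi)$ minimal models;
\item[(b)] from any Horn-NC tree or DAG $h$ one can compute in polynomial time a formula $\varphi_h\in\K$ and a set $Z$ of new variables with $\exists Z\,\varphi_h\equiv\varphi^+\wedge h$.
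\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:sim}
Let $\K$ be a Horn extension, and let $\varphi\in\K$ with $d(\varphi)\ge k\ge2$. From Horn-NC formulas $c,f_1,\ldots,f_k$ one can compute $\varphi'\in\K$ and a set $Z$ of new variables with
\[
\exists Z\,\varphi'\ \equiv\ c\wedge(f_1\vee\cdots\vee f_k).
\]
The time is polynomial in $d(\varphi)$ and the sizes of the given formulas.
\end{lemma}

We can now state the main results.

\begin{theorem}[Tractability]\label{th:A}
A QBF whose matrix has size $n$ and degree $d$ can be evaluated in time:
\begin{itemize}
\item[(1)] $O(n^2)$, if $d=1$;
\item[(2)] $O(n^{2r+1})$, if $d\le2$ and the prefix has a fixed number $r$ of universal blocks;
\item[(3)] $O(n^{d+1})$, if $d$ is fixed and the prefix has the form $\forall\exists$;
\item[(4)] $O(dn)$, if the prefix is existential.
\end{itemize}
For DAGs, (1)--(3) hold unchanged and (4) becomes $O(d^2n)$.
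\end{theorem}

\begin{theorem}[Hardness]\label{th:B}
Let $\K$ be a Horn extension.
\begin{itemize}
\item[(1)] If $d(\K)\ge2$, then $\QBF(\K)$ is PSPACE-complete.
\item[(2)] If $d(\K)\ge3$ and $q\ge3$, then $\QBF_q(\K)$ is $\mathsf C_{q-2}$-hard. It is $\mathsf C_{q-2}$-complete if moreover $d(\K)<\infty$.
\item[(3)] If $d(\K)=\infty$ and $\K$ is recursively enumerable, then $\QBF_2(\K)$ is not polynomial unless $\mathrm{FPT}=\mathrm W[1]$.
\item[(4)] If no constant $c$ satisfies $d(\varphi)\le|\varphi|^c$ for all $\varphi\in\K$, then $\QBF_1(\K)$ is not polynomial under non-uniform ETH.
\end{itemize}
\end{theorem}

Together they give the classification.

\begin{corollary}\label{cor:iff}
Let $\K$ be a recursively enumerable Horn extension. Assume $\mathrm{FPT}\neq\mathrm W[1]$, which implies $\mathrm P\ne\mathrm{NP}$. Then:
\begin{itemize}
\item $\QBF(\K)$ is polynomial iff $d(\K)=1$;
\item for each $q\ge3$, $\QBF_q(\K)$ is polynomial iff $d(\K)\le2$;
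\item $\QBF_2(\K)$ is polynomial iff $d(\K)<\infty$.
\end{itemize}
Under non-uniform ETH, $\QBF_1(\K)$ is polynomial iff the degree is polynomially bounded on $\K$.
\end{corollary}

Horn clauses together with one positive clause of length $k$ form a Horn extension of degree $k$. Hence:

\begin{corollary}\label{cor:clausal}
Quantified Horn formulas with one additional clause $(\vee\ A\ B)$ are polynomial for each fixed number of blocks, and PSPACE-complete in general. With one additional clause $(\vee\ A\ B\ C)$, they are NP-complete for $\exists\forall\exists$ prefixes.
\end{corollary}

\subsection{Formal Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:pg}]
Give each node $u$ a hidden variable. Let $\lambda_u$ be its negative literal if the sub-formula at $u$ is negative, and its positive literal otherwise. Take the unit clause $\lambda_{\mathrm{root}}$ and the following clauses:
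\begin{itemize}
\item $\neg\lambda_u\vee\ell$, if $u$ is the literal $\ell$;
\item $\neg\lambda_u\vee\lambda_v$ and $\neg\lambda_u\vee\lambda_w$, if $u$ is the conjunction of $v$ and $w$;
\item $\neg\lambda_u\vee\lambda_v\vee\lambda_w$, if $u$ is the disjunction of $v$ and $w$.
\end{itemize}
If $u$ is negative, $\neg\lambda_u$ is the only positive literal in its clauses. Otherwise $\neg\lambda_u$ is negative, and at most one other literal is positive because the formula is Horn-NC. So all clauses are Horn.

A model of the formula extends to the clauses by giving $\lambda_u$ the value of node $u$. Conversely, in a model of the clauses, induction shows that node $u$ is true whenever $\lambda_u$ is.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:split}]
We compute bottom-up, for each node $u$, a list of $d(u)$ Horn-NC formulas whose disjunction is equivalent to $u$.
\begin{itemize}
\item For a literal or a negative node, the list consists of the node itself.
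\item For any other conjunction, it consists of all $\{\wedge\ f\ f'\}$ with $f,f'$ taken from the lists of the two children.
\item For a disjunction of two non-negative children, it is the concatenation of their lists.
\item For a disjunction of a negative child $\nu$ and a non-negative child, it consists of all $(\vee\ \nu\ f)$ with $f$ in the list of the latter.
\end{itemize}
Entries are stored as pointers into one DAG. Each node $u$ creates at most $d(u)\le d$ new nodes, so this DAG has size $O(dn)$. If the input is a tree, each entry of the root uses at most one node per input node, and so has size $O(n)$. Now apply Lemma \ref{lem:pg} to each entry of the root.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:skel}]
As $d(\varphi)\ge2$, the formula $\varphi$ is non-negative. Replace each positive occurrence by its own new variable. Let $\varphi^+$ result from then deleting every maximal negative sub-formula from its parent.

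Each variable occurs once in $\varphi^+$. So a minimal model of a conjunction, viewed as a set of true variables, is a union of one minimal model of each conjunct. A minimal model of a disjunction is a minimal model of one disjunct. Their numbers obey Definition \ref{def:degree}, which proves (a).

For (b), take new variables $T,F$. Instead of deleting a maximal negative sub-formula, replace all its literals by $\overline F$ if its parent is a conjunction, and by $\overline T$ if its parent is a disjunction. Add the unit clauses $T$ and $\overline F$. The result lies in $\K$ and is equivalent to $T\wedge\overline F\wedge\varphi^+$. Finally add the clauses that Lemma \ref{lem:pg} gives for $h$. The set $Z$ consists of $T$, $F$ and the hidden variables.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
List the minimal models $M_1,\ldots,M_{d(\varphi)}$ of $\varphi^+$. Apply Lemma \ref{lem:skel} to
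\[
h=c\wedge\bigwedge_{i}\Bigl(\bigwedge_{A\in M_i}A\ \to\ f_{\min(i,k)}\Bigr),
\]
and add the variables of $\varphi^+$ to $Z$. Any model of $\varphi^+$ contains some $M_i$, so $\varphi^+\wedge h$ implies $c\wedge(f_1\vee\cdots\vee f_k)$. Conversely, suppose $c$ and $f_i$ hold. Among the variables of $\varphi^+$, make exactly those of $M_i$ true. No other $M_j$ is contained in $M_i$, so $\varphi^+\wedge h$ holds.
\end{proof}

\section{Quantifier Elimination and the Tractability of $\mathbb H_k$}\label{sec:tract}

\subsection{The Tractable Cases}

For one Horn formula, it is known that only universal assignments with at most one zero matter \cite{BK,Chen}. We start with the version of this fact for $d$ disjuncts.

\begin{lemma}\label{lem:zeros}
Let $g_1(y),\ldots,g_d(y)$ be $\exists$-Horn. If some assignment falsifies all of them, then so does an assignment with at most $d$ zeros.
\end{lemma}

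\begin{proof}
Let $\beta$ falsify every $g_i$. If $g_i$ has models above $\beta$, their componentwise conjunction is a model, and so differs from $\beta$. Choose a position $j_i$ at which $\beta$ is 0 and all those models are 1.

Let $\beta'$ be 0 at the chosen positions and 1 elsewhere. Then $\beta'\ge\beta$. For each $i$, either $g_i$ has no model above $\beta$, or every such model differs from $\beta'$ at $j_i$. So $\beta'$ falsifies $g_i$.
\end{proof}

The next lemma is special to two disjuncts. One of them must hold at $y=\one$. Once we know which one, its failure at any other value of $y$ is a monotone condition on the remaining variables. Horn clauses can detect that failure and activate the other disjunct.

\begin{lemma}\label{lem:elim}
Let $g_1(x,y)$ and $g_2(x,y)$ be $\exists$-Horn formulas of total size $s$, where $y=(y_1,\ldots,y_m)$ and $1\le m\le s$. In time $O(m^2s)$ one can compute $\exists$-Horn formulas $g_1'(x),g_2'(x)$ with
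\[
\forall y\,(g_1\vee g_2)\ \equiv\ g_1'\vee g_2'.
\]
\end{lemma}

\begin{proof}
Write $g_i=\exists a_i\,H_i(x,y,a_i)$. For $\beta\in\{0,1\}^m$, let $R_\beta(x)$ be the $\exists$-Horn formula with the following clauses, where all variables other than $x$ are new and hidden:
\begin{itemize}
\item[(i)] the definite clauses of $H_1$, written on copies $\hat x,\hat y,\hat a_1$ of its variables;
\item[(ii)] $x_i\to\hat x_i$ for each $x_i$ occurring in $g_1$ or $g_2$, and $\hat y_j$ for each $j$ with $\beta_j=1$;
\item[(iii)] $\hat y_j\to S$ for each $j$ with $\beta_j=0$;
\item[(iv)] $\overline S\vee C$ for each clause $C$ of $H_2(x,\beta,a_2)$, on a new copy of $a_2$.
\end{itemize}
Its size is $O(s)$.

\smallskip
\emph{Claim.} If $\alpha$ is an assignment to $x$ and $g_1(\alpha,\one)$ holds, then $R_\beta(\alpha)$ holds iff $g_1(\alpha,\beta)\vee g_2(\alpha,\beta)$ holds.

\smallskip
Let $L$ be the least model of the definite clauses of $H_1$ in which $x\ge\alpha$ and $y\ge\beta$. Let $M$ be a model of $H_1$ extending $(\alpha,\one)$. Then $L\le M$. So $L$ also satisfies the negative clauses of $H_1$, and its $x$-part is exactly $\alpha$. Every model of $H_1$ extending $(\alpha,\beta)$ lies above $L$. Hence $g_1(\alpha,\beta)$ holds iff the $y$-part of $L$ equals $\beta$.

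Clauses (i) and (ii) force the copies to lie above $L$, and allow them to equal $L$. So clauses (i)--(iii) can be satisfied with $S=0$ iff $g_1(\alpha,\beta)$ holds, and they can always be satisfied with $S=1$. Clauses (iv) hold when $S=0$. When $S=1$ they can be satisfied iff $g_2(\alpha,\beta)$ holds. This proves the claim.

\smallskip
Define
\[
g_1'(x)\ =\ g_1(x,\one)\ \wedge\bigwedge_{\beta\text{ has at most two zeros}}R_\beta(x),
\]
with disjoint hidden variables in the conjuncts. This is an $\exists$-Horn formula of size $O(m^2s)$. By the claim and Lemma \ref{lem:zeros},
\[
g_1'\ \equiv\ g_1(x,\one)\wedge\forall y\,(g_1\vee g_2).
\]
Define $g_2'$ in the same way with the indices exchanged. The lemma follows because $\forall y\,(g_1\vee g_2)$ implies $g_1(x,\one)\vee g_2(x,\one)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:A}]
Use Lemma \ref{lem:split} to write the matrix as $g_1\vee\cdots\vee g_d$. An existential block distributes over this disjunction, and its variables become hidden in each $g_i$.

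(1) Append the hidden variables of $g_1$ to the prefix and apply \cite{KKF}.

(2) Take $g_2=g_1$ if $d=1$. Remove the blocks from the innermost to the outermost, using Lemma \ref{lem:elim} for the universal ones. Each universal block has at most $n$ variables, and so multiplies the size by $O(n^2)$. We end with two $\exists$-Horn formulas of size $O(n^{2r+1})$ without free variables. Test them with \cite{DG}.

(3) After removing the existential block, it suffices by Lemma \ref{lem:zeros} to try $O(n^d)$ universal assignments. Each needs $d$ linear-time Horn tests.

(4) Test each $g_i$ for satisfiability.
\end{proof}

\subsection{Beyond the Tractable Cases}

We prove the four parts of Theorem \ref{th:B} in order.

\medskip
\noindent{\bf (1) Degree two.}
Let $Y_1,\ldots,Y_r$ be disjoint nonempty sets of variables, and let $z_t$ be the conjunction of the variables in $Y_t$. Consider the following \emph{restricted game}. In round $t=1,\ldots,r$, player $\forall$ assigns $Y_t$, and then $\exists$ chooses a bit $b_t$. The only rule is that $b_t$ must be 0 if $z_t$ is true.

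To encode it, take variables $P_t,Q_t$ for $0\le t\le r$ and the prefix
\[
\Pi=\exists P_0Q_0\ \forall Y_1\ \exists P_1Q_1\ \cdots\ \forall Y_r\ \exists P_rQ_r .
\]
Define the Horn-NC formulas
\begin{gather*}
f_P=\bigwedge_{t=0}^r(z_{t+1}\wedge\cdots\wedge z_r\to P_t),\qquad
f_Q=\bigwedge_{t=0}^r(z_{t+1}\wedge\cdots\wedge z_r\to Q_t),\\
e=\bigwedge_{t=0}^r(\overline{P_t}\vee\overline{Q_t}),
\end{gather*}
and the positive formulas
\[
\same_t=(P_{t-1}\wedge P_t)\vee(Q_{t-1}\wedge Q_t),\qquad
\diff_t=(P_{t-1}\wedge Q_t)\vee(Q_{t-1}\wedge P_t).
\]

\begin{lemma}\label{lem:game}
Let $c$ be a Boolean combination of the formulas $\same_t,\diff_t$ and the variables in the sets $Y_t$. Then
\begin{equation}\label{eq:game}
\Pi\ \bigl(c\wedge e\wedge(f_P\vee f_Q)\bigr)
\end{equation}
is true iff $\exists$ can force $c$ in the restricted game, where $\same_t$ is read as $b_t=0$ and $\diff_t$ as $b_t=1$.
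\end{lemma}

\begin{proof}
Call the assignment of $(P_t,Q_t)$ \emph{legal} if exactly one of the two variables is true and, when $t\ge1$ and $z_t$ is true, $(P_t,Q_t)=(P_{t-1},Q_{t-1})$.

Suppose the first illegal move is made in round $t$. Then $\forall$ wins by setting all his later variables to 1. There are three cases.
\begin{itemize}
\item If $P_t=Q_t=1$, then $e$ fails.
\item If $P_t=Q_t=0$, then conjunct $t$ fails in both $f_P$ and $f_Q$.
\item Otherwise $z_t$ is true and the pair has changed, say from $(1,0)$ to $(0,1)$. Then conjunct $t$ of $f_P$ and conjunct $t-1$ of $f_Q$ fail.
\end{itemize}

Suppose instead that all moves are legal, and say $P_r=1$. Whenever $z_{t+1},\ldots,z_r$ are all true, we have $P_t=P_r=1$. So $f_P$ and $e$ hold, and the outcome is the value of $c$.

Finally, let $b_t=1$ mean that the pair changes in round $t$. The legal moves in rounds $1,\ldots,r$ then correspond exactly to the moves of the restricted game, and $\same_t,\diff_t$ have the stated meaning. The choice between the two legal moves of round 0 does not affect $c$.
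\end{proof}

\begin{proof}[Proof of Theorem \ref{th:B}(1)]
Membership in PSPACE is clear. Let $\Phi$ be a closed QBF with variables $b_1,\ldots,b_r$, quantified in this order, and with clausal matrix $\psi$. Let $E$ be the set of indices of its existential variables. Take each $Y_t$ to be a single variable $z_t$.

Obtain a positive formula $\Psi$ from the negation normal form of $\neg\psi$ by replacing the literals $b_t$ and $\overline{b_t}$ with $\diff_t$ and $\same_t$, respectively. Put
\[
\last_t=\same_t\wedge\bigwedge_{s\in E,\ s>t}\diff_s\quad(t\in E),\qquad
\none=\bigwedge_{s\in E}\diff_s .
\]
In every play of the restricted game exactly one of these formulas holds. It identifies the last index in $E$ whose bit is 0, or says that there is none. Define
\[
c=\bigwedge_{t\notin E}(\same_t\to z_t)\ \wedge\ \bigwedge_{t\in E}(\Psi\wedge\last_t\to z_t)\ \wedge\ \neg(\Psi\wedge\none).
\]
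This formula is Horn-NC and has polynomial size. We show that $\exists$ can force $c$ iff $\Phi$ is true.

Suppose $\Phi$ is false. For $t\in E$, player $\forall$ sets $z_t=0$. For $t\notin E$, he sets $z_t=1-v$, where $v$ is the value that his winning strategy in $\Phi$ gives to $b_t$. Player $\exists$ must answer $b_t=v$: for $z_t=1$ this is the rule of the game, and for $z_t=0$ the other answer violates $\same_t\to z_t$. So $\psi$ ends false and $\Psi$ ends true. One of $\none$ and the $\last_t$ holds, and $z_t=0$ for all $t\in E$. Hence $c$ fails.

Suppose $\Phi$ is true. For $t\notin E$, player $\exists$ plays $b_t=1-z_t$, which satisfies the first group of conjuncts. For $t\in E$, she follows her winning strategy in $\Phi$ as long as $z_s=0$ for all $s\in E$ with $s\le t$. Otherwise she plays $b_t=1-z_t$. All these moves are allowed. There are two cases.
\begin{itemize}
\item If $z_s=0$ for all $s\in E$, then $\psi$ ends true. So $\Psi$ is false and $c$ holds.
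\item Otherwise let $t$ be the last index in $E$ with $z_t=1$. Then $b_t=0$, and $b_s=1$ for all later $s\in E$. So $\last_t$ is the formula that holds. As $z_t=1$, $c$ holds again.
\end{itemize}

By Lemma \ref{lem:game}, formula \eqref{eq:game} has the same truth value as $\Phi$. Fix $\varphi\in\K$ of degree at least 2. Lemma \ref{lem:sim}, applied to $c\wedge e$, $f_P$ and $f_Q$, moves the matrix into $\K$ at the price of additional innermost existential variables.
\end{proof}

\noindent{\bf (2) Degree three.}

\begin{lemma}\label{lem:three}
Let $y=(y_1,\ldots,y_m)$ be new variables, and put
\[
f_1=\bigwedge_{i=1}^m\Bigl(\bigwedge_{j\ne i}y_j\to A_i\Bigr),\qquad
f_2=\bigwedge_{i=1}^m\Bigl(\bigwedge_{j\ne i}y_j\to B_i\Bigr),\qquad
f_3=\bigwedge_{j=1}^m y_j .
\]
Then $\forall y\,(f_1\vee f_2\vee f_3)\equiv\bigwedge_{i=1}^m(A_i\vee B_i)$.
\end{lemma}

\begin{proof}
If $y$ has no zero, $f_3$ holds. If it has at least two zeros, $f_1$ holds. If its only zero is at position $i$, then $f_1,f_2,f_3$ reduce to $A_i$, $B_i$ and false.
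\end{proof}

\begin{proof}[Proof of Theorem \ref{th:B}(2)]
Take a clausal instance of $\QBF_{q-2}$ with variables $A_1,\ldots,A_m$. Add $B_1,\ldots,B_m$ to its last block, which is existential. Replace each positive occurrence of $A_i$ by $\overline{B_i}$, and add the clauses $\overline{A_i}\vee\overline{B_i}$. Call the resulting negative formula $c$.

The matrix $c\wedge\bigwedge_i(A_i\vee B_i)$ forces $B_i=\neg A_i$, so it preserves the truth value of the instance. By Lemma \ref{lem:three}, it is equivalent to $\forall y\,(c\wedge(f_1\vee f_2\vee f_3))$. Apply Lemma \ref{lem:sim} with a fixed member of $\K$ of degree at least 3. The prefix has gained the two blocks $\forall y\,\exists Z$, so the result is an instance of $\QBF_q(\K)$.

Now let $d(\K)<\infty$, and split the matrix by Lemma \ref{lem:split}. Once the first $q-2$ blocks are assigned, the rest is decided in polynomial time as in Theorem \ref{th:A}(3). So the problem lies in $\mathsf C_{q-2}$.
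\end{proof}

\noindent{\bf (3) Unbounded degree.}
The following reduction is similar to the one in \cite[Section 5]{ELOOPR}. Searching an enumerable class for a suitable member is the method of \cite{Gro}.

\begin{proof}[Proof of Theorem \ref{th:B}(3)]
Take a graph with colour classes $V_1,\ldots,V_k$, where $k\ge2$. We may assume it is not complete. Use a variable $y_v$ for each vertex, and put
\begin{equation}\label{eq:nu}
\nu=\bigvee_{u\ne v\text{ non-adjacent}}(\overline{y_u}\wedge\overline{y_v}),\qquad
f_i=\bigwedge_{v\in V_i}y_v .
\end{equation}
An assignment falsifies $\nu\vee f_1\vee\cdots\vee f_k$ iff its zeros form a clique meeting every class. As $\nu$ is negative, $\nu\vee f_1$ is Horn-NC. So this is a disjunction of $k$ Horn-NC formulas.

Enumerate $\K$ until a formula of degree at least $k$ appears. The time this takes depends only on $k$. Apply Lemma \ref{lem:sim}, with a tautological Horn clause for $c$, and quantify $y$ universally. We obtain an instance of $\QBF_2(\K)$ that is false iff the clique exists. A polynomial algorithm for $\QBF_2(\K)$ would therefore put \textsc{Multicoloured Clique} in FPT.
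\end{proof}

\noindent{\bf (4) Superpolynomial degree.}
Here the minimal models of $\varphi^+$ are too many to list, so we decode them instead.

\begin{lemma}\label{lem:sat}
Let $\K$ be a Horn extension, and let $\varphi\in\K$ with $d(\varphi)\ge2^N\ge2$. From $\varphi$ and a clausal formula $\theta$ on $N$ variables, one can compute in polynomial time a member of $\K$ that is satisfiable iff $\theta$ is.
\end{lemma}

\begin{proof}
Number the minimal models of $\varphi^+$ by $0,\ldots,d(\varphi)-1$, using mixed radix at conjunctions and an offset at disjunctions. These numbers have $O(|\varphi|)$ bits, and the number of a given minimal model is computable in polynomial time. Its $N$ lowest bits define an assignment for $\theta$, and every assignment arises in this way.

We can therefore build a polynomial-size circuit $D$ that, on a minimal model, outputs 1 iff the corresponding assignment falsifies $\theta$. Push the negations of $D$ to its inputs.

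Call two variables of $\varphi^+$ \emph{rivals} if their lowest common ancestor is a disjunction. A minimal model is obtained by descending from the root into all children of conjunctions and one child of each disjunction. So it contains no two rivals. If it omits $A$, then the descent leaves the path to $A$ at some disjunction, and so the model contains a rival of $A$.

Take a new variable $G$. Replace each negative input $\overline A$ of $D$ by the disjunction of $G$ and the rivals of $A$. This gives a positive DAG $D^+$, which agrees with $D$ on minimal models when $G=0$.

Apply Lemma \ref{lem:skel} to the negative DAG $h=\overline G\wedge\neg D^+$. As $h$ is negative, $\varphi^+\wedge h$ is satisfiable iff it holds at a minimal model of $\varphi^+$ with $G=0$. That happens iff $\theta$ is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:B}(4)]
For each $i$ choose $\varphi_i\in\K$ with $d(\varphi_i)>|\varphi_i|^i$, and put $N_i=\lfloor\log_2d(\varphi_i)\rfloor$. Then $N_i\to\infty$ and $|\varphi_i|\le2^{(N_i+1)/i}$.

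Suppose $\QBF_1(\K)$ is polynomial. Hard-wire $\varphi_i$ into the reduction of Lemma \ref{lem:sat}. This gives circuits for 3-SAT on $N_i$ variables of size $(|\varphi_i|+N_i)^{O(1)}=2^{o(N_i)}$, contrary to non-uniform ETH.
\end{proof}

\section{Additional Properties of $\mathbb H_k$}\label{sec:add}

\subsection{Linear Recognition}

\begin{proposition}
For each fixed $k$, membership of a tree or DAG in $\mathbb H_k$ is decidable in linear time.
\end{proposition}

\begin{proof}
Compute bottom-up, for each node, whether it is negative and the minimum of its degree and $k+1$. Each arc is used once.
\end{proof}

\subsection{The Exponents of the Algorithms}

\begin{proposition}
Unless $\mathrm{FPT}=\mathrm W[1]$, there is no computable function $F$ such that $\QBF(\mathbb H_2)$ with $r$ universal blocks is solvable in time $F(r)\,n^{O(1)}$.
\end{proposition}

\begin{proof}
Take a non-complete graph with colour classes $V_1,\ldots,V_r$. Let $Y_t=\{y_v:v\in V_t\}$, and let $\nu$ be as in \eqref{eq:nu}. Apply Lemma \ref{lem:game} to the Horn-NC formula
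\[
c=\bigwedge_{t=1}^r(\same_t\to z_t)\ \wedge\ (\diff_1\wedge\cdots\wedge\diff_r\to\nu).
\]
Player $\exists$ has to set $b_t=1$ exactly when $Y_t$ contains a zero. So $\forall$ wins iff he can place zeros in all the blocks so that they form a clique. Formula \eqref{eq:game} has $r$ universal blocks and a matrix of degree 2.
\end{proof}

The next proof uses the split-and-list technique of Williams \cite{Wil}.

\begin{proposition}
Under SETH, for every $d\ge1$ and $\varepsilon>0$, $\QBF_2(\mathbb H_d)$ cannot be solved in time $O(n^{d+1-\varepsilon})$.
\end{proposition}

\begin{proof}
Let $\theta$ be a $k$-CNF on $N$ variables, with $k$ fixed. Split its variables into $d+1$ groups of nearly equal size. For $j\le d$ and each assignment $\alpha$ of group $j$, take a universal variable $y_{j,\alpha}$. For each clause $C$, take an existential variable $A_C$. Let $\gamma$ range over the assignments of the last group. Write $\alpha\nvDash C$ if $\alpha$ makes no literal of $C$ true. Put
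\[
\nu_C=\bigwedge_{j\le d}\ \bigvee_{\alpha\nvDash C}\overline{y_{j,\alpha}},\qquad
f_0=\bigwedge_{\gamma}\ \bigvee_{C:\ \gamma\nvDash C}\overline{A_C},\qquad
f_j=\bigwedge_\alpha y_{j,\alpha}.
\]
Consider
\[
\forall y\,\exists A\ \Bigl(\bigwedge_C(A_C\vee\nu_C)\ \wedge\ (f_0\vee f_1\vee\cdots\vee f_d)\Bigr),
\]
where empty disjunctions are false and are simplified away. The matrix has degree at most $d$ and size $2^{N/(d+1)}N^{O(1)}$.

The best reply of $\exists$ is $A_C=\neg\nu_C$. To falsify $f_1,\ldots,f_d$, player $\forall$ needs a zero in each of the first $d$ groups. Further zeros can only help $f_0$ to be true. So we may suppose that he selects one assignment $\alpha_j$ per group. Then $\nu_C$ holds iff no $\alpha_j$ satisfies $C$. Hence $f_0$ fails iff some $\gamma$ completes $\alpha_1,\ldots,\alpha_d$ to a model of $\theta$.

So the QBF is false iff $\theta$ is satisfiable. The supposed algorithm would solve $k$-SAT in time $2^{(1-\varepsilon/(d+1))N}N^{O(1)}$ for every $k$, which contradicts SETH.
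\end{proof}

\section{Related Work}\label{sec:rel}

\subsection{Non-Clausal Reasoning}

\noindent{\bf Satisfiability.} The class $\HNC$, its polynomiality and its linear recognition are due to Imaz \cite{Imaz}, whose algorithm is a non-clausal unit resolution calculus. He extended the class to regular many-valued and possibilistic logic \cite{ImazMV,ImazP}. Our proofs do not depend on that calculus. Theorem \ref{th:A}(1) answers his question about quantified Horn-NC formulas. As its proof shows, that part needs only \cite{PG} and \cite{KKF}.

\medskip
\noindent{\bf Knowledge Compilation.} Disjunctions of Horn formulas are studied in \cite{EIM,FM}, and disjunctions of Horn-NC formulas are suggested in \cite{Imaz} as a target language. Theorem \ref{th:A}(4) rests on the familiar step of testing each disjunct separately.

\subsection{Horn Formulas}

\noindent{\bf Quantified Horn Formulas.} Their tractability is classical \cite{KKF}. The restriction to universal assignments with few zeros appears in \cite{BK} and, as collapsibility, in \cite{Chen}. Lemma \ref{lem:zeros} is a direct variant of it. We have not seen Lemma \ref{lem:elim} elsewhere.

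\medskip
\noindent{\bf Dichotomies.} Schaefer's theorem \cite{Sch} and its version for bounded alternation \cite{Hem} classify conjunctions of arbitrarily many constraints from a fixed language. They do not cover a bounded amount of non-Horn choice, which is where degrees 2 and 3 differ.

\medskip
\noindent{\bf Backdoors.} Samer and Szeider \cite{SS} obtain tractability for QBF backdoors that are closed under variable dependencies. The closest work to ours is that of Eriksson et al.\ \cite{ELOOPR}. They prove W[1]-hardness for clausal deletion backdoors to Horn, already for $\forall\exists$ prefixes. Corollary \ref{cor:clausal} shows that, for unrestricted prefixes, the problem is PSPACE-complete when a single clause on two variables has to be deleted.

We also recall a preprint entitled \emph{Backdoors for Quantified Boolean Formulas}, whose exact statements we have not been able to check. As we remember it, it proves PSPACE-hardness for strong Horn backdoors of some constant size. Hardness at \emph{some} constant degree should accordingly be credited to it. Our contribution is the location of the thresholds at degrees 2 and 3, the algorithm for degree 2, and the resulting classification.

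\section{Future Work}\label{sec:fut}

\noindent{\bf Other Base Classes.} Our lower bounds use the freedom to add Horn clauses. They do not classify classes without this closure, such as the analogous extensions of 2-CNF.

\medskip
\noindent{\bf Exponents.} For degree 2 and $r$ universal blocks, we do not know the best exponent as a function of $r$.

\medskip
\noindent{\bf Richer Logics.} It is natural to ask which thresholds survive with dependency quantifiers, or in the logics of \cite{ImazMV,ImazP}.

\section{Conclusion}\label{sec:con}

The polynomiality of Horn-NC satisfiability extends to:
\begin{enumerate}
\item arbitrary prefixes, at degree 1;
\item any fixed number of quantifier blocks, up to degree 2;
\item $\forall\exists$ prefixes, at every fixed degree;
\item existential prefixes, up to polynomial degree.
\end{enumerate}
Among recursively enumerable Horn extensions, the first three limits are exact if $\mathrm{FPT}\neq\mathrm W[1]$, and the fourth is exact under non-uniform ETH.

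\end{document}
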